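# Multiscale-GIANT: Distributed optimization of heterogeneous non-quadratic costs in a subpolynomial number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many communication rounds a network needs to minimize an average of $n$ smooth, strongly convex costs with condition number $\kappa$, when each message is a single vector. The known fast rates of harmonic Hessian consensus require similar costs and are local unless the costs are quadratic. We introduce Multiscale-GIANT, which applies a nonlinear harmonic mean recursively across scales of curvature. Under a condition that we call fusability, it reaches accuracy $\varepsilon$ from any starting point in $\kappa^{o(1)}\log(1/\varepsilon)$ averaging steps. The condition allows the curvatures of the agents to differ by arbitrary factors, a regime in which earlier guarantees scale as $\sqrt\kappa$. For a class of costs that includes $\ell_p$ regression with $p\ge2$, we prove that a problem is fusable whenever all its Newton systems are. It therefore suffices that at each point the local Hessians lie within a constant factor of commuting matrices, at the price of a factor $\sqrt n$. For costs that are nearly separable in an unknown basis, we also obtain a bound quasi-polynomial in $\log(1/\varepsilon)$ without any smoothness.

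## I. Introduction

In networked learning the data stay where they were collected, and training is often limited by the number of communication rounds. Second-order methods aim to keep this number small on badly conditioned problems. Since Hessians are too large to transmit, GIANT [1] averages local Newton directions, which amounts to using the harmonic mean of the local Hessians. Network-GIANT [2] does the same without a server. This paper asks whether local curvature still helps when the agents have very different curvatures and the iterates are too far from the optimum for a quadratic model to be accurate.

**Related Work**: For general smooth, strongly convex costs, order $\sqrt\kappa\log(1/\varepsilon)$ averaging steps are sufficient. They are also necessary for span methods, even with exact local solvers [3], [4]. If the local Hessians are within $\delta$ of their mean and $\mu$ is the strong convexity constant, then $\kappa$ can be replaced by $1+\delta/\mu$ up to logarithms [5], improving on DANE [6]. Small heterogeneity of the gradients at the optimum alone does not help [7].

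For Network-GIANT, [2] proves linear convergence with an unspecified rate. The later analysis [8] gives a global rate for step sizes polynomially small in $\kappa$. It also gives a faster asymptotic rate when the harmonic mean is within $\mu$ of the true Hessian. Methods that learn the Hessians have local rates independent of $\kappa$ [9].

Logarithmic dependence on conditioning without similarity is classical for two exactly commuting quadratics, through alternating-direction iterations [10]. A related phenomenon is known for linear programs with small circuit imbalance [11]. We know of no earlier dimension-free bound subpolynomial in $\kappa$ for the classes treated here.

Several ingredients come from earlier work:

- The pairing of a coarse correction with a fine solve comes from nonlinear multigrid [12]. Our fine solve is a proximal step [13].
- The use of Bregman remainders follows iterative refinement [14], and the recursion is in the spirit of recursive preconditioning [15].
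- Averages of Moreau envelopes underlie FedProx and its extensions [16].
- Fusability adapts linear regularity of convex sets [17] and K-closedness in interpolation theory [18] to convex functions.

**Main Contributions**: We propose Multiscale-GIANT and prove three results about it.

1. On problems that are fusable with constants $(\alpha,\beta)$, it converges globally in $\beta\exp\big(O(\sqrt{\ln\kappa\,\ln(\alpha\ln\kappa)})\big)\log(1/\varepsilon)$ averaging steps. No second derivatives are assumed. Under a stronger form of the condition, the exponential factor improves to $(\alpha\ln\kappa)^{O(\ln\ln\kappa)}$ (Theorem 2).
2. For costs without curvature spikes, fusability can be checked one Newton system at a time (Theorem 3). A pointwise condition on the local Hessians then controls the global round complexity.
3. Nearly separable costs need no such regularity and may be nonsmooth (Theorem 4).

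**Organization**: Section II states the problem and defines fusability. Section III describes the algorithm and Section IV analyzes it. Section V gives examples and a lower bound, and Section VI concludes.

## II. Problem Formulation

Agents $i=1,\dots,n$ are the nodes of a connected undirected graph, and agent $i$ knows a convex cost $f_i:\mathbb R^d\to\mathbb R$. They seek a minimizer $x^\star$ of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

In one round an agent sends one vector of $\mathbb R^d$ to each neighbor. As in [3], local computation is free. We count *averaging steps*, each of which gives all agents the exact mean of $n$ local vectors. Summing along a breadth-first spanning tree performs such a step in a number of rounds at most twice the diameter of the graph.

*Notation*: Bold letters denote stacks $\mathbf x=(x_1,\dots,x_n)\in\mathcal X=(\mathbb R^d)^n$, with inner product $\langle\mathbf x,\mathbf y\rangle=\frac1n\sum_i x_i^Ty_i$. We write $\bar x=\frac1n\sum_i x_i$ and $\mathbf 1s=(s,\dots,s)$. The consensus subspace is $\mathcal C=\{\mathbf 1s:s\in\mathbb R^d\}$.

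The problem is to minimize $F(\mathbf x)=\frac1n\sum_i f_i(x_i)$ over $\mathcal C$. To cover its dual as well, we let $\mathcal S$ be either $\mathcal C$ or $\mathcal C^\perp$, with $\mathcal S=\mathcal C$ unless stated otherwise. The orthogonal projection $\Pi$ onto $\mathcal S$ costs one averaging step.

The remainder of a differentiable convex function $G$ at $\mathbf x$, and the Moreau envelope of a convex function $G$, are

$$D_{G,\mathbf x}(\mathbf h)=G(\mathbf x+\mathbf h)-G(\mathbf x)-\langle\nabla G(\mathbf x),\mathbf h\rangle,\qquad M_tG(\mathbf v)=\min_{\mathbf h\in\mathcal X}\Big\{G(\mathbf h)+\frac t2\|\mathbf h-\mathbf v\|^2\Big\}.$$

The same notation applies to functions on $\mathbb R^d$. We use three standard facts.

- **(E1)** We have $M_tG\le G$, and $\nabla M_tG$ is $t$-Lipschitz. If $G$ is $a$-strongly convex, then $M_tG$ is $at/(a+t)$-strongly convex.
- **(E2)** $M_\tau M_tG=M_{\tau t/(\tau+t)}G$.
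- **(E3)** The remainder of $M_tG$ at $\mathbf v$ is $M_tD_{G,\mathbf h}$, where $\mathbf h$ attains the minimum above. This follows by expanding the square and using $\nabla G(\mathbf h)=t(\mathbf v-\mathbf h)$.

**GIANT.** At a point $x$, agent $i$ minimizes $\nabla f(x)^Th+\frac12h^T\nabla^2f_i(x)h$ to obtain $h_i$, and the new point is $x^+=x+\bar h/\alpha$. Replacing the quadratic term by $D_{f_i,x}(h)$ gives a damped DANE step. Write $D=D_{F,\mathbf 1x}$ and suppose that

$$\alpha D(\mathbf 1\bar h/\alpha)\le D(\mathbf h)\quad\text{for all }\mathbf h. \tag{1}$$

Comparing each $h_i$ with $x^\star-x$, the damped DANE step satisfies

$$f(x^+)-f(x)\le\frac1\alpha\big(\nabla f(x)^T\bar h+D(\mathbf h)\big)\le-\frac1\alpha\big(f(x)-f(x^\star)\big). \tag{2}$$

For quadratics with Hessians $H_i$, condition (1) says that $\bar H\preceq\alpha H_{\rm harm}$, where $\bar H=\frac1n\sum_iH_i$ and $H_{\rm harm}=(\frac1n\sum_iH_i^{-1})^{-1}$. Two scalar curvatures $1$ and $\kappa$ already force $\alpha\ge\kappa/4$. We therefore stop insisting on the plain mean, and ask only that some good common step exist near the local ones.

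**Definition 1** (Fusability). Let $\alpha,\beta\ge1$. The function $F$ is *$(\alpha,\beta)$-fusable on* $\Omega\subseteq\mathcal X$ if for every $\mathbf x\in\Omega$ and $\mathbf h\in\mathcal X$ there is $\mathbf s\in\mathcal S$ with

$$\alpha D_{F,\mathbf x}(\mathbf s/\alpha)\le D_{F,\mathbf x}(\mathbf h),\qquad\|\mathbf s-\mathbf h\|\le\beta\,\mathrm{dist}(\mathbf h,\mathcal S).$$

Positive definite matrices $H_1,\dots,H_n$ are *$(\alpha,\beta)$-fusable* if the quadratics $\frac12x^TH_ix$ are. With $\mathbf s=\mathbf 1s$, the first inequality then reads $s^T\bar Hs\le\frac\alpha n\sum_ih_i^TH_ih_i$.

Condition (1) is the case $\beta=1$. By convexity, increasing $\alpha$ preserves fusability. The step $\mathbf s$ only has to exist, and the agents are not told how to find it.

## III. Multiscale-GIANT

The algorithm minimizes over $\mathcal S$ a function $G$ that is an average of local terms, is $a$-strongly convex, and has a $u$-Lipschitz gradient. It chooses thresholds $a\le b\le t\le u$ and alternates between two better-conditioned problems of the same form.

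Given $\mathbf x\in\mathcal S$, let $\mathbf g=\Pi\nabla G(\mathbf x)$. The *coarse problem* caps the curvature of each agent at $t$:

$$G^-(\mathbf v)=\langle\mathbf g,\mathbf v\rangle+M_tD_{G,\mathbf x}(\mathbf v). \tag{3}$$

Its minimizer $\mathbf v$ over $\mathcal S$ can be very inaccurate in directions of high curvature. The *fine problem* repairs the damped step:

$$G^+(\mathbf z)=G(\mathbf z)+\frac b2\|\mathbf z-\mathbf x-\mathbf v/\alpha\|^2. \tag{4}$$

For quadratic costs and $G=F$, the minimizer of (3) is $-\mathbf 1(R_t^{-1}+t^{-1}I)\nabla f(x)$, where

$$R_t=\Big(\frac1n\sum_i(H_i+tI)^{-1}\Big)^{-1}-tI$$

is the resolvent average [19]. It equals GIANT's harmonic mean at $t=0$ and tends to the true Hessian as $t\to\infty$. Thus (3) is a shifted, nonlinear form of harmonic Hessian consensus.

---

**Algorithm** Multiscale-GIANT: $\mathrm{Halve}(G,a,u,j,\mathbf x)$

1. Set $k=u/a$, $\Lambda_j=4^{j+1}\beta^2$ and $\rho=k/\Lambda_j$.
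2. If $\rho\le Q$, run $\lceil\sqrt k\ln(8k)\rceil$ steps of Nesterov's method on $G|_{\mathcal S}$ from $\mathbf x$, and return the result.
3. Set $b=qa$, $t=\Lambda_jb$, $m=\lceil4\alpha\ln(3k)\rceil$ and $J=\lceil\log_2(32\alpha k^2)\rceil$.
4. Repeat $m$ times:
   - Form $G^-$ from (3) and set $\mathbf v=0$. Repeat $J$ times: $\mathbf v\leftarrow\mathrm{Halve}(G^-,a/2,t,j+1,\mathbf v)$.
   - Form $G^+$ from (4) and keep it fixed. Repeat $J$ times: $\mathbf x\leftarrow\mathrm{Halve}(G^+,a+b,u+b,j+1,\mathbf x)$.
5. Return $\mathbf x$.

---

The agents repeat $\mathbf x\leftarrow\mathrm{Halve}(F,\mu,L,0,\mathbf x)$, where $\mu$ and $L$ are the constants of Assumption 1 below. With $\ell=\ln(\alpha\ln\kappa)$, we use two schedules:

- **Schedule A:** $q=Q=\exp\sqrt{\ell\ln\kappa}$.
- **Schedule B:** $Q=2$ and $q=\sqrt\rho$.

**Remark 1.** Each averaging step requires at most one proximal or gradient evaluation of $f_i$. Up to translations, (3) and (4) transform the graph of a local gradient by $(x,y)\mapsto(x+y/t,y)$ and $(x,y)\mapsto(x,y+bx)$. At any depth, evaluating a local gradient therefore means solving $c_1x+c_2\nabla f_i(x)=w$ for known $c_1>0$, $c_2\ge0$ and $w$.

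## IV. Convergence Analysis

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.

Enlarging the constants if necessary, we run the algorithm with $\kappa\ge16$ and $\alpha\ge3$. Throughout, $0<\varepsilon\le1/2$. The base case of the recursion uses a classical result.

**Theorem 1** (Nesterov; see [20, Theorem 3.18]). *For an $a$-strongly convex function with $u$-Lipschitz gradient, $N$ steps of the accelerated gradient method, started at distance $e$ from the minimizer, leave an optimality gap of at most $\frac{a+u}2e^2\exp(-N\sqrt{a/u})$.*

Our main result follows. The constants in $O(\cdot)$ are absolute.

**Theorem 2** (Convergence of Multiscale-GIANT). *Let Assumption 1 hold. From any point of $\mathcal S$, Multiscale-GIANT reduces the distance to the minimizer of $F$ over $\mathcal S$ by a factor $\varepsilon$ within the following number of averaging steps.*

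*(a) If $F$ is $(\alpha,\beta)$-fusable on $\mathcal S$, Schedule A uses at most*

$$\beta\exp\Big(O\big(\sqrt{\ln\kappa\,\ln(\alpha\ln\kappa)}\big)\Big)\log(1/\varepsilon).$$

*(b) If $F$ is $(\alpha,\beta)$-fusable on $\mathcal X$, Schedule B uses at most*

$$\beta\,(\alpha\ln\kappa)^{O(\ln\ln\kappa)}\log(1/\varepsilon).$$

The proof uses a form of fusability that passes to the subproblems. We say that $G$ has property $\mathrm P(b,t)$ at $\mathbf x$ if, with $D=D_{G,\mathbf x}$, for every $\mathbf v\in\mathcal S$ there is $\mathbf s\in\mathcal S$ such that

$$\alpha D(\mathbf s/\alpha)+\frac b2\|\mathbf s-\mathbf v\|^2\le M_tD(\mathbf v). \tag{5}$$

The property survives decreasing $b$ or increasing $t$.

**Lemma 1** (Two-level contraction). *Let $G^\star=\min_{\mathcal S}G$, and define on $\mathcal S$*

$$\Psi(\mathbf z)=G(\mathbf z)-G^\star+\frac1{2b}\|\Pi\nabla G(\mathbf z)\|^2.$$

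*Suppose $G$ has property $\mathrm P(b,t)$ at $\mathbf x\in\mathcal S$. If $\mathbf v$ and $\mathbf p$ are the exact minimizers of (3) and (4) over $\mathcal S$, then $\Psi(\mathbf p)\le(1-1/\alpha)\Psi(\mathbf x)$.*

*Proof.* Let $\Delta=G(\mathbf x)-G^\star$. Since $M_tD\le D$, we have $G^-(\mathbf v)\le-\Delta$. Optimality of $\mathbf p$ gives $\Pi\nabla G(\mathbf p)=b(\mathbf x+\mathbf v/\alpha-\mathbf p)$, so $\Psi(\mathbf p)=G^+(\mathbf p)-G^\star$.

Take $\mathbf s$ from (5) and compare $\mathbf p$ with $\mathbf x+\mathbf s/\alpha$:

$$\Psi(\mathbf p)\le\Delta+\frac1\alpha\langle\mathbf g,\mathbf s\rangle+D(\mathbf s/\alpha)+\frac b{2\alpha^2}\|\mathbf s-\mathbf v\|^2.$$

Young's inequality gives $\frac1\alpha\langle\mathbf g,\mathbf s-\mathbf v\rangle\le\frac1{4b}\|\mathbf g\|^2+\frac b{\alpha^2}\|\mathbf s-\mathbf v\|^2$. Hence

$$\Psi(\mathbf p)\le\Delta+\frac{\|\mathbf g\|^2}{4b}+\frac1\alpha\Big[\langle\mathbf g,\mathbf v\rangle+\alpha D(\mathbf s/\alpha)+\frac{3b}{2\alpha}\|\mathbf s-\mathbf v\|^2\Big].$$

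Because $\alpha\ge3$, (5) bounds the bracket by $G^-(\mathbf v)\le-\Delta$. The claim follows since $1/2\le1-1/\alpha$. ∎

**Lemma 2** (Inheritance). *Suppose $F$ is $(\alpha,\beta)$-fusable on $\mathcal X$. Then in every call $\mathrm{Halve}(G,a,u,j,\cdot)$, the function $G$ satisfies*

$$\mathrm P(\sigma,\Lambda_j\sigma)\quad\text{for all }\sigma\in[a,u/\Lambda_j] \tag{6}$$

*at every point of $\mathcal X$. If $F$ is fusable only on $\mathcal S$, then (6) holds at every point of $\mathcal S$ in the calls reached through fine problems only.*

*Proof.* We use induction on $j$. For $j=0$, let $\mathbf h$ attain $M_{\Lambda_0\sigma}D(\mathbf v)$ and take $\mathbf s$ from Definition 1. Then $\|\mathbf s-\mathbf v\|\le(\beta+1)\|\mathbf h-\mathbf v\|$, and (5) follows from $(\beta+1)^2\le\Lambda_0$.

Now consider a call that reaches line 3. Both schedules have $1\le q\le\rho$, so $a\le b\le u/\Lambda_j$ and $t\le u$.

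*Fine problem.* Let $a+b\le\sigma\le(u+b)/(4\Lambda_j)$. Then $2\sigma\in[a,u/\Lambda_j]$, so $G$ has $\mathrm P(2\sigma,2\Lambda_j\sigma)$. Fix the point and $\mathbf v\in\mathcal S$, and take the corresponding $\mathbf s$. For every $\mathbf h$,

$$\alpha D(\mathbf s/\alpha)+\sigma\|\mathbf s-\mathbf v\|^2\le D(\mathbf h)+\Lambda_j\sigma\|\mathbf h-\mathbf v\|^2.$$

Since $\alpha\ge3$, we also have

$$\frac b{2\alpha}\|\mathbf s\|^2\le\frac b2\big(\|\mathbf s-\mathbf v\|^2+\|\mathbf v-\mathbf h\|^2+\|\mathbf h\|^2\big).$$

The remainder of $G^+$ at the same point is $D^+=D+\frac b2\|\cdot\|^2$. Adding the two inequalities and using $b\le\sigma$ gives

$$\alpha D^+(\mathbf s/\alpha)+\frac\sigma2\|\mathbf s-\mathbf v\|^2\le D^+(\mathbf h)+2\Lambda_j\sigma\|\mathbf h-\mathbf v\|^2.$$

Minimizing over $\mathbf h$ yields $\mathrm P(\sigma,\Lambda_{j+1}\sigma)$.

*Coarse problem.* Let $a/2\le\sigma\le t/(4\Lambda_j)$. Again $G$ has $\mathrm P(2\sigma,2\Lambda_j\sigma)$. By (E3), each remainder of $G^-$ has the form $M_tD$, where $D$ is a remainder of $G$ at some point of $\mathcal X$. This is the only place where points outside $\mathcal S$ are needed.

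Put $\tau=4\Lambda_j\sigma\le t$. By (E2), $M_\tau M_tD\ge M_{\tau/2}D$. Hence, for the $\mathbf s$ given by $\mathrm P(2\sigma,\tau/2)$,

$$\alpha M_tD(\mathbf s/\alpha)+\frac\sigma2\|\mathbf s-\mathbf v\|^2\le\alpha D(\mathbf s/\alpha)+\sigma\|\mathbf s-\mathbf v\|^2\le M_\tau M_tD(\mathbf v).$$

This is $\mathrm P(\sigma,\Lambda_{j+1}\sigma)$ for $G^-$. ∎

*Proof of Theorem 2.*

*Step 1: the recursion tree.* By (E1), the constants passed to each subproblem are valid. The values of $\rho$ in the coarse and fine calls satisfy

$$\rho^-=q/2,\qquad\rho^+\le\rho/(2q).$$

Under Schedule A every coarse call stops at line 2, and the depth $\nu$ of the tree is at most $\ln\kappa/\ln Q$. Under Schedule B both values are at most $\sqrt\rho$, so $\nu\le1+\log_2\log_2\kappa$. In either case, Lemma 2 gives $\mathrm P(b,t)$ on $\mathcal S$ in every call that reaches line 3. Also $\nu\le\log_2\kappa$ and $k$ at most doubles at each level, so $k\le\kappa^2$ throughout.

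*Step 2: every call halves the distance to its minimizer.* For calls that stop at line 2, this follows from Theorem 1 and strong convexity. Consider any other call, and assume the claim for its subcalls. Each subproblem is then solved to relative distance $\eta\le1/(32\alpha k^2)$.

Let $\mathbf x^\star$ minimize $G$ over $\mathcal S$, and let $e=\|\mathbf x-\mathbf x^\star\|$ at the start of an iteration. On $\mathcal S$, the function $\sqrt{G-G^\star}$ is $\sqrt{u/2}$-Lipschitz and $\Pi\nabla G$ is $u$-Lipschitz. Therefore $\sqrt\Psi$ is Lipschitz with constant $(u/2+u^2/(2b))^{1/2}\le k\sqrt a$, and

$$\sqrt{a/2}\;e\le\sqrt{\Psi(\mathbf x)}\le k\sqrt a\;e. \tag{7}$$

Let $\mathbf v$ and $\mathbf p$ be the exact solutions of Lemma 1. Strong convexity of $G^-$ gives $\|\mathbf v\|\le2\|\mathbf g\|/a\le2ke$. The computed coarse solution $\tilde{\mathbf v}$ is thus within $2k\eta e$ of $\mathbf v$.

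Let $\tilde{\mathbf p}$ be the exact minimizer of (4) formed with $\tilde{\mathbf v}$. The proximal map of $G|_{\mathcal S}$ is nonexpansive and fixes $\mathbf x^\star$, so

$$\|\tilde{\mathbf p}-\mathbf p\|\le k\eta e,\qquad\|\tilde{\mathbf p}-\mathbf x\|\le2e+\|\tilde{\mathbf v}\|/\alpha\le4ke.$$

The new iterate $\mathbf x^+$ therefore satisfies $\|\mathbf x^+-\mathbf p\|\le5k\eta e$. By Lemma 1 and (7),

$$\sqrt{\Psi(\mathbf x^+)}\le\Big(1-\frac1{2\alpha}+5\sqrt2\,k^2\eta\Big)\sqrt{\Psi(\mathbf x)}\le\Big(1-\frac1{4\alpha}\Big)\sqrt{\Psi(\mathbf x)}.$$

Using (7) again, $m$ iterations multiply the distance by at most $\sqrt2\,k\exp(-m/(4\alpha))\le\sqrt2/3<1/2$.

*Step 3: counting.* A call that stops at line 2 has $k\le\Lambda_\nu Q$, and so uses $O(2^\nu\beta\sqrt Q\ln\kappa)$ averaging steps. Any other call uses $m$ averaging steps and makes $2mJ$ subcalls. Let $A$ be the largest value of $3mJ$ for $k\le\kappa^2$, so that $\ln A=O(\ell)$. One call at depth zero then costs

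$$O\big(\beta\sqrt Q\,(2A)^\nu\ln\kappa\big).$$

Under Schedule A, $\nu\le\sqrt{\ln\kappa/\ell}$, which gives $\beta\exp(O(\sqrt{\ell\ln\kappa}))$. Under Schedule B we obtain $\beta\exp(O(\ell\ln\ln\kappa))$. Making $\lceil\log_2(1/\varepsilon)\rceil$ such calls proves both claims. ∎

Definition 1 concerns steps of every length, whereas information about the data usually concerns Hessians. The next assumption lets us pass from one to the other.

**Assumption 2** (No curvature spikes). Each $f_i$ is twice continuously differentiable, and for some $C\ge2$ and all $x,z,h$,

$$h^T\nabla^2f_i(x+z)\,h\le C\big(D_{f_i,x}(h)+D_{f_i,x}(z)\big). \tag{8}$$

Inequality (8) is preserved, with the same $C$, by sums, expectations and affine substitutions. Section V shows that it holds for $\ell_p$ losses with $C$ depending only on $p$. In particular, it allows the Hessian to vary by arbitrarily large factors.

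**Theorem 3** (From Newton systems to the global problem). *Let Assumptions 1 and 2 hold, and let $\Omega$ be $\mathcal C$ or $\mathcal X$. Suppose that for every $\mathbf x\in\Omega$ the matrices $\nabla^2f_1(x_1),\dots,\nabla^2f_n(x_n)$ are $(\alpha_0,\beta)$-fusable. Then $F$ is $(\alpha,\beta)$-fusable on $\Omega$, with $\alpha=C(2C\alpha_0)^{\sqrt C}$.*

*Proof.* We first derive two growth estimates. Fix $i$, $x$ and $h\ne0$, and let $\psi(\tau)=D_{f_i,x}(\tau h)$. By (8), $\psi''\le2C\psi(1)$ on $[0,1]$, so

$$\psi(\theta)\le C\theta^2\psi(1)\qquad(0\le\theta\le1). \tag{9}$$

Applying (8) with both vectors equal to $\tau h$ gives $\tau^2\psi''\le2C\psi$. Hence $y=\tau\psi'/\psi$ satisfies $\tau y'\le y+2C-y^2$, and the right side is negative when $y\ge2\sqrt C$. Since $y(0^+)=2$, we have $y\le2\sqrt C$ everywhere. Integrating gives

$$\psi(\lambda)\le\lambda^{2\sqrt C}\psi(1)\qquad(\lambda\ge1). \tag{10}$$

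Now fix $\mathbf x\in\Omega$ and $\mathbf h\in\mathcal X$. Write $D=D_{F,\mathbf x}$ and $\varphi(s)=D(\mathbf 1s)$. Let $s$ minimize $\varphi$ over the nonempty closed ball

$$\mathcal B=\{s'\in\mathbb R^d:\|\mathbf 1s'-\mathbf h\|\le\beta\,\mathrm{dist}(\mathbf h,\mathcal C)\},$$

and set $g=\nabla\varphi(s)$. By convexity and optimality,

$$\varphi(s)\le g^Ts\le g^Ts'\quad\text{for all }s'\in\mathcal B. \tag{11}$$

We next choose the point at which to use the hypothesis. Define $z(\tau)$ by $\nabla\varphi(z(\tau))=\tau g$. Then $z(0)=0$, $z(1)=s$ and $z'=\nabla^2\varphi(z)^{-1}g$. Consequently

$$g^Ts=\int_0^1g^T\nabla^2\varphi(z(\tau))^{-1}g\,d\tau,\qquad\frac d{d\tau}\varphi(z(\tau))\ge0.$$

Some point $z$ on this path therefore has $g^T\nabla^2\varphi(z)^{-1}g=g^Ts$ and $\varphi(z)\le\varphi(s)$.

Put $H_i=\nabla^2f_i(x_i+z)$, so that $\bar H=\nabla^2\varphi(z)$. Since $\mathbf x+\mathbf 1z\in\Omega$, the hypothesis provides $s'\in\mathcal B$ with $s'^T\bar Hs'\le\frac{\alpha_0}n\sum_ih_i^TH_ih_i$. By (11) and the Cauchy–Schwarz inequality, $(g^Ts)^2\le(g^Ts)(s'^T\bar Hs')$. Thus

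$$\varphi(s)\le g^Ts\le\frac{\alpha_0}n\sum_ih_i^TH_ih_i.$$

Set $\lambda=\sqrt{2C\alpha_0}$ and apply (8) to the vectors $\lambda h_i$ and $z$. The right side is at most $\frac12\big(D(\lambda\mathbf h)+\varphi(z)\big)$. Since $\varphi(z)\le\varphi(s)$, inequality (10) gives

$$\varphi(s)\le D(\lambda\mathbf h)\le(2C\alpha_0)^{\sqrt C}D(\mathbf h).$$

Finally, (9) yields $\alpha\varphi(s/\alpha)\le(C/\alpha)\varphi(s)\le D(\mathbf h)$. ∎

Our last theorem allows arbitrary curvature spikes. Call the costs *$c$-separable* if there are an orthonormal basis $e_1,\dots,e_d$ and convex functions $\tilde f_i(x)=\sum_r\phi_{ir}(e_r^Tx)$ such that $f_i-\tilde f_i$ and $c\tilde f_i-f_i$ are convex. The agents need to know neither the basis nor the functions $\tilde f_i$.

**Theorem 4** (Nearly separable costs). *Let the costs be $c$-separable, with $c\ge3$.*

*(a) Under Assumption 1, the distance to $x^\star$ can be reduced by a factor $\varepsilon$ in $\sqrt n\,(c\ln\kappa)^{O(\ln\ln\kappa)}\log(1/\varepsilon)$ averaging steps.*

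*(b) Suppose instead that each $f_i$ is convex and $M$-Lipschitz, and that $\|x^\star\|\le R$. For $\varepsilon\le1/16$, a point with $f(x)-f(x^\star)\le3\varepsilon MR$ can be found in $\sqrt n\,\big(c\ln\frac1\varepsilon\big)^{O(\ln\ln(1/\varepsilon))}$ averaging steps.*

*Proof.* (a) Work in the basis $e_r$, and let $T$ be diagonal with entries in $[0,1]$. Every remainder $D$ of $f_i$ lies between the corresponding remainder of $\tilde f_i$ and $c$ times that remainder. Shrinking coordinates does not increase a remainder of $\tilde f_i$, so

$$D(Th)\le cD(h)\quad\text{for all }h. \tag{12}$$

The rest of part (a) uses separability only through (12). Taking convex conjugates,

$$cD^*(Tw/c)=\sup_h\{w^TTh-cD(h)\}\le\sup_h\{w^TTh-D(Th)\}\le D^*(w). \tag{13}$$

The conjugate of $D_{f_i,x}$ is the remainder of $f_i^*$ at $\nabla f_i(x)$, and $\nabla f_i$ is onto. So (13) applies to every remainder of $f_i^*$.

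Given $\mathbf w\in\mathcal X$, treat each coordinate $r$ separately. Scale down, by a common factor, the entries $w_{ir}$ that have the sign of $\bar w_r$, until the sum over the agents is zero. This produces $\mathbf s\in\mathcal C^\perp$ with $s_i=T_iw_i$ for matrices $T_i$ as above. Since $\sum_i|s_{ir}-w_{ir}|=n|\bar w_r|$,

$$\|\mathbf s-\mathbf w\|\le\sqrt n\,\|\bar w\|=\sqrt n\,\mathrm{dist}(\mathbf w,\mathcal C^\perp).$$

By (13), $F^*(\mathbf y)=\frac1n\sum_if_i^*(y_i)$ is $(c,\sqrt n)$-fusable on $\mathcal X$ for $\mathcal S=\mathcal C^\perp$.

The conjugates satisfy Assumption 1 with constants $1/L$ and $1/\mu$. The minimizer of $F^*$ over $\mathcal C^\perp$ is $\mathbf y^\star=\nabla F(\mathbf 1x^\star)$. Given an initial point $x^0$, start from $\Pi\nabla F(\mathbf 1x^0)$, which is within $L\|x^0-x^\star\|$ of $\mathbf y^\star$. Apply Theorem 2(b) with accuracy $\varepsilon/\kappa$ to obtain $\mathbf y$. The mean of the vectors $\nabla f_i^*(y_i)$ is then within $\|\mathbf y-\mathbf y^\star\|/\mu\le\varepsilon\|x^0-x^\star\|$ of $x^\star$.

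(b) Convolution with an isotropic Gaussian preserves $c$-separability, so the mollified costs satisfy (12). Their Moreau envelopes also satisfy it, by (E3) and the bound

$$M_tD(Tv)\le D(Th)+\frac t2\|T(h-v)\|^2\le c\Big(D(h)+\frac t2\|h-v\|^2\Big)\quad\text{for all }h.$$

As the variance tends to zero, these envelopes converge uniformly to $M_tf_i$, and their gradients converge pointwise. Hence (12) holds for $M_tf_i$, and therefore for $\hat f_i=M_tf_i+\frac\mu2\|\cdot\|^2$.

Take $t=M/(\varepsilon R)$ and $\mu=\varepsilon M/R$, so that $\kappa=1+\varepsilon^{-2}$. Since $f_i-M^2/(2t)\le M_tf_i\le f_i$, the minimizer $\hat x$ of $\frac1n\sum_i\hat f_i$ satisfies

$$f(\hat x)+\frac\mu2\|\hat x\|^2\le f(x^\star)+\varepsilon MR.$$

In particular $\|\hat x\|\le\sqrt2R$. The method of part (a), started at zero, finds a point within $\sqrt2\,\varepsilon R$ of $\hat x$. The Lipschitz bound completes the proof. ∎

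**Remark 2.** Theorem 2 cannot be obtained by placing a fast linear solver inside Newton's method. Identical costs are $(1,1)$-fusable on $\mathcal C$ by Jensen's inequality. Yet deterministic methods that query only values, gradients and Hessians need order $\sqrt\kappa$ queries to minimize a single smooth, strongly convex function to high accuracy [21]. Theorem 4(b) should be compared with the $\Omega(1/\varepsilon)$ rounds that span methods need on general Lipschitz convex costs [3, Theorem 2].

## V. Examples and Comparisons

We first give conditions under which the hypotheses hold, and then compare them with those of earlier work.

**Proposition 1.**

*(i) If $\tilde H_i\preceq H_i\preceq c\tilde H_i$ and the $\tilde H_i$ are $(\alpha,\beta)$-fusable, then the $H_i$ are $(c\alpha,\beta)$-fusable.*

*(ii) Commuting positive definite matrices are $(1,\sqrt n)$-fusable.*

*(iii) Let $D=D_{F,\mathbf x}$. If $\|\nabla D(\mathbf 1s)\|\le\beta\|\Pi\nabla D(\mathbf 1s)\|$ for all $s$, then $F$ is $(1,\beta)$-fusable at $\mathbf x$. Under Assumption 1 this always holds with $\beta=\sqrt\kappa$.*

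*Proof.* For (i), use the same $s$ for both families.

For (ii), work in a common eigenbasis and let $s_r$ be the point of $[\min_ih_{ir},\max_ih_{ir}]$ closest to zero. Then $|s_r|\le|h_{ir}|$ for every $i$. By Samuelson's inequality, $|s_r-\bar h_r|^2\le\frac{n-1}n\sum_i(h_{ir}-\bar h_r)^2$. Hence $\|\mathbf 1s-\mathbf h\|^2\le n\,\mathrm{dist}(\mathbf h,\mathcal C)^2$.

For (iii), take $\varphi$, $\mathcal B$, $s$ and $g$ as in the proof of Theorem 3. The ball $\mathcal B$ has center $\bar h$ and radius $R_0=\sqrt{\beta^2-1}\,\mathrm{dist}(\mathbf h,\mathcal C)$, so (11) gives $g^T(\bar h-s)\ge R_0\|g\|$. The component of $\nabla D(\mathbf 1s)$ orthogonal to $\mathcal C$ has norm at most $\sqrt{\beta^2-1}\,\|g\|$. By convexity,

$$D(\mathbf h)\ge\varphi(s)+g^T(\bar h-s)-R_0\|g\|\ge\varphi(s).$$

The last assertion follows from $\|\nabla D(\mathbf 1s)\|^2\le L\,g^Ts\le\kappa\|g\|^2$. ∎

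Combining Proposition 1 with Theorems 2 and 3, and with (2), gives conditions stated on the Hessians.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and treat $C$ and $c$ as constants. The following bounds hold from every starting point.*

*(i) If $\nabla^2f(x)\preceq c\,H_{\rm harm}(x)$ for every $x$, then $O(\log(1/\varepsilon))$ damped DANE steps reduce the optimality gap by a factor $\varepsilon$, independently of $n$ and $\kappa$.*

*(ii) Suppose that for every $x$ there are commuting symmetric matrices $\tilde H_i(x)$ with $\tilde H_i(x)\preceq\nabla^2f_i(x)\preceq c\tilde H_i(x)$. Then Multiscale-GIANT needs at most*

$$\sqrt n\,\exp\big(O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big)\log(1/\varepsilon)$$

*averaging steps.*

*(iii) If, in addition, the matrices $\tilde H_i(x)$ have a common eigenbasis independent of $x$, then $\sqrt n\,(\ln\kappa)^{O(\ln\ln\kappa)}\log(1/\varepsilon)$ averaging steps suffice.*

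**Power losses.** Let $p\ge2$ and $\phi''(r)=w(|r|)$, where $w(r)=\min\{r,B\}^{p-2}$. Up to scaling, this is the $\ell_p$ loss continued quadratically beyond $B$. In regularized empirical risk minimization, the continuation leaves the minimizer unchanged once $B$ exceeds its largest residual.

The bound $|r+\tau h|\ge(|r|+|h|)/16$ holds on a subset of $\tau\in[0,1/2]$ of measure at least $1/4$. Indeed, it holds on the whole interval if $|r|\ge|h|$, and otherwise it fails on an interval of length at most $1/4$. Therefore

$$D_{\phi,r}(h)=h^2\int_0^1(1-\tau)\,w(|r+\tau h|)\,d\tau\ge\frac{16^{2-p}}8\,w(|r|+|h|)\,h^2.$$

Distinguishing $|z|\le|h|$ from $|z|>|h|$, we also have

$$w(|r+z|)\,h^2\le w(|r|+|h|)\,h^2+w(|r|+|z|)\,z^2.$$

So Assumption 2 holds with $C=8\cdot16^{p-2}$, whatever the data, the ridge parameter and $B$.

**Heterogeneous populations.** Let $f_i(x)=\mathbb E\,\phi(\xi^Tx-y)+\frac\mu2\|x\|^2$. Here $(\xi,y)$ is centered Gaussian with a law that depends on $i$, and $\xi$ has covariance $\Sigma_i$. Write the residual as $\sigma\zeta$, where $\sigma=\sigma_i(x)$ and $\zeta$ is standard normal. If $\theta$ is the correlation between $\zeta$ and $\xi^Th$, then

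$$\mathbb E\big[w(\sigma|\zeta|)(\xi^Th)^2\big]=h^T\Sigma_ih\;\mathbb E\big[w(\sigma|\zeta|)(\theta^2\zeta^2+1-\theta^2)\big].$$

The value $w(\sigma|\zeta|)$ lies between $w(\sigma)\min\{1,|\zeta|\}^{p-2}$ and $w(\sigma)\max\{1,|\zeta|\}^{p-2}$. Hence $\nabla^2f_i(x)$ is within a factor depending only on $p$ of $w(\sigma_i(x))\Sigma_i+\mu I$.

Corollary 1(iii) thus applies whenever the covariances are within a constant factor of matrices with common principal axes. The axes may be unknown. The variances along them, the regression vectors and the noise levels may differ arbitrarily between agents.

**Comparison with earlier conditions.** For large $K$, consider

$$H_1=\begin{pmatrix}1&\sqrt K/2&0\\ \sqrt K/2&K&0\\0&0&1\end{pmatrix},\qquad H_2=\begin{pmatrix}1&-\sqrt K/2&0\\-\sqrt K/2&K&0\\0&0&K\end{pmatrix}.$$

Each matrix lies between $1/2$ and $3/2$ times its diagonal. The pair is therefore $(3,\sqrt2)$-fusable, and $\kappa$ is of order $K$. However, the usual measures of heterogeneity all have their worst possible order:

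- The similarity ratio $\delta/\mu$ is of order $K$.
- The ratio of the arithmetic mean to the harmonic mean is of order $K$.
- The gradient dissimilarity constant of Proposition 1(iii) is at least $\sqrt K/2$.

These measures are suprema over $x$, so they blow up as soon as such a block occurs in the Hessians at one point.

**A lower bound.** Polynomial dependence on $\alpha$ and $\beta$ cannot be avoided. Let $\kappa'=\min\{\kappa,\alpha\beta^2\}$, with $\alpha\ge3$. Any matrices with spectra in $[\mu,\kappa'\mu]$ are $(\alpha,\beta)$-fusable: cap their eigenvalues at $\beta^2\mu$ and apply Proposition 1(iii), then (i).

For even $n$, Theorem 1 of [3], with its similarity parameter set to $1/2$, supplies hard quadratics of this kind. It applies to every algorithm obeying the span condition of [3, Assumption 1], which includes ours by Remark 1. Starting from zero, and for $\varepsilon\le1/(2\kappa)$, such an algorithm needs at least

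$$\frac14\big(\sqrt{\kappa'/2}-1\big)\ln(1/\varepsilon)-\frac12$$

broadcast rounds to come within $\varepsilon\|x^\star\|$ of $x^\star$.

The linear dependence on $\beta\le\sqrt\kappa$ in Theorem 2 is therefore optimal for these methods. Moreover, they can solve the class of $(\alpha,\beta)$-fusable problems in $\kappa^{o(1)}\log(1/\varepsilon)$ averaging steps if and only if $\alpha\beta=\kappa^{o(1)}$.

## VI. Conclusions

A nonlinear harmonic mean, applied recursively across scales of curvature, removes the polynomial dependence on the condition number for a broad class of heterogeneous, non-quadratic problems. The guarantee is global and dimension-free, and every message is a single vector. For costs without curvature spikes, it follows from a condition on the individual Newton systems.

These are complexity results with large constants, and we make no claim about practical speed. The algorithm uses exact local proximal steps, exact averages and known bounds on $\mu,L,\alpha,\beta$. Two questions remain open. The first is the exact size of the subpolynomial factor in Theorem 2. The second is whether Corollary 1 holds without Assumption 2, which the logistic loss does not satisfy with a constant independent of $\kappa$.
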